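\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\newcommand{\E}{{\rm E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\by}{{\bf y}_n}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Relaxation over Long Time Horizons: Polynomial-Time Posterior Approximation for the Lorenz Attractor and Hyperbolic Attractors}
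\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian inference for an ordinary differential equation (ODE) can be carried out by relaxation, which adds noise of size $u$ to a numerical solver so that a particle filter can be used. For a chaotic equation observed at $n$ equally spaced times, the usual error analysis requires $u$ to be exponentially small in $n$. We show that for important chaotic systems this is unnecessary. We consider smooth equations of fixed dimension with Gaussian observation errors, bounded trajectories and regular compactly supported priors. The error is the total variation distance to the exact posterior of the parameter, averaged over data from the exact Bayesian model. We bound the relaxation, Runge--Kutta and Monte Carlo errors together in terms of one shadowing constant, without assuming filter stability or identifiability. For the Lorenz equations near the classical parameters, with initial values in the basin of the attractor, this constant is almost surely $o(n^{3/2})$. Consequently a one-pass particle filter with polynomial cost, though of high degree, has vanishing error. For uniformly hyperbolic attractors and a smooth prior on the initial value, the relaxation error is $O(\sqrt n\,u^2)$, so $u=o(n^{-1/4})$ suffices. An example shows that the exponent $1/4$ cannot be improved over this class.
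\end{abstract}

\section{Introduction}

Ordinary differential equations (ODEs) are often fitted to records which are long compared with the time scale of the dynamics. To obtain the posterior of the parameter $\theta$ from such a record, one has to integrate the likelihood over the unknown initial value. If the system is chaotic, as the Lorenz equations are, the integrand varies on scales which shrink exponentially with the number $n$ of observations (Berliner, 1991). Moreover, a numerical solution with local error $\delta$ typically loses contact with the exact solution after about $\log(1/\delta)$ observations. It is therefore not evident that any feasible computation approximates the posterior of the model that was written down. We first review what is known.

On the theoretical side, Lalley (1999) studied when a hyperbolic orbit can be recovered from noisy data, and McGoff et al.\ (2015) proved consistency of maximum likelihood for classes which include Axiom A systems. For known dynamics, Paulin et al.\ (2018) studied the concentration of the filter and smoother of partially observed chaotic systems, and Olja\v{c}a et al.\ (2021) proved stability of the optimal filter for uniformly hyperbolic maps. These works do not bound the cost of computing a parameter posterior.

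On the computational side, the effect of the solver on Bayesian inference over a bounded time interval was analyzed by Capistr\'an et al.\ (2016) and Bhaumik and Ghosal (2017). Lee et al.\ (2017), the starting point of this paper, added Gaussian noise of size $u$ to a Runge--Kutta scheme and applied sequential Monte Carlo (SMC) to the resulting dynamic model. They proved convergence of the posterior as $u\to0$ for fixed data and gave a rate for the solver error on a bounded interval. They pointed out that their theory leaves out the Monte Carlo error. Artificial noise in particle filters goes back to Gordon et al.\ (1993) and Kitagawa (1998). Chen et al.\ (2024) proved consistency of artificial parameter dynamics for models with transition densities, with Monte Carlo constants whose growth in time is left open. Time-uniform particle bounds, such as those of Le Gland and Oudjane (2004), use mixing conditions which degenerate as $u\to0$.

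In this paper, we bound all three errors when the time between observations is fixed and the horizon grows. We assume a smooth equation, Gaussian observation errors, bounded trajectories and regular compactly supported priors. The state may be partially observed. The error is the total variation distance between posteriors of $\theta$, averaged over data from the exact Bayesian model. The dynamics enter through a shadowing constant $K_n$, the norm of the best right inverse of the linearized equation. There are three main results.
\begin{itemize}
\item If $K_n$ grows at most polynomially in prior probability, then relaxation and a one-pass particle filter achieve vanishing error at a cost polynomial in $n$, for fixed dimension (Theorem \ref{thm:smc} and Corollary \ref{cor:poly}). No mixing, filter stability or identifiability is assumed.
\item For the Lorenz equations near the classical parameters, $K_n=o(n^{3/2})$ for almost every initial value in the basin of the attractor (Theorem \ref{thm:lorenz}). So the first result applies to priors carried by these values. To our knowledge, no polynomial-time guarantee in total variation was known for this posterior.
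\item If $K_n$ is bounded on a trapping region, as it is for uniformly hyperbolic attractors, and the prior of the initial value is smooth, then the relaxation error is $O(\sqrt n\,u^2)$ (Theorem \ref{thm:hyp}). The condition $u=o(n^{-1/4})$ cannot be weakened even for Newton's law of cooling (Proposition \ref{prop:newton}).
\end{itemize}
The polynomials in the first two results have high degree. They establish tractability and are not meant as tuning rules.

The proofs compare an exact path with a relaxed path that starts from a slightly different point. This is the idea of shadowing (Bowen, 1975). Right inverses of the linearized equation were used for finite-time shadowing by Chow and Palmer (1992), and the least squares inverse was used for sensitivity analysis by Wang et al.\ (2014). Shadowing alone does not suffice here, because shadowing orbits can be statistically atypical (Chandramoorthy and Wang, 2021). We therefore realize the shadowing map as a flow, in the manner of Moser (1965), and bound its Jacobian. The third result uses an integration by parts related to linear response theory (Ruelle, 1997; Gou\"ezel and Liverani, 2006). That theory concerns the averages of a fixed observable, whereas we need the law of the entire record.

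Section \ref{sec:model} defines the models and the shadowing constant, and section \ref{sec:smc} gives the algorithm. The general theorems are stated in section \ref{sec:conv} and applied in section \ref{sec:ex}. Section \ref{sec:disc} discusses their limitations. The proofs are collected in the appendix.

\section{Differential Equation Models and Their Relaxation}\label{sec:model}

\subsection{The true model}

Fix $h>0$ and a matrix $H$ with $p$ columns. The data $\by=(y_1,\ldots,y_n)$ follow
\begin{equation}\label{true}
y_i=Hx(ih)+\sigma(\theta)\epsilon_i,\qquad \dot x(t)=f(x,t;\theta),\qquad x(0)=x_0,
\end{equation}
where $x\in\bbR^p$, $\theta\in\bbR^q$ and the $\epsilon_i$ are independent standard normal vectors. An unknown noise level is treated as a component of $\theta$. We use the following assumptions.
\begin{itemize}
\item[A1.] The functions $f$ and $\sigma>0$ are $C^\infty$, $f$ is autonomous or $h$-periodic in $t$, and solutions exist for all $t\ge0$.
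\item[A2.] Under the prior, $x_0$ and $\theta$ are independent with compactly supported densities $\rho$ and $\pi$. The density $\rho$ is Lipschitz, and $\|\pi(\cdot+\zeta)-\pi\|_{L^1}\le C|\zeta|$ for all $\zeta$. There is an $M$ such that $|x(t)|\le M$ for all $t\geq 0$, $x_0\in{\rm supp}\,\rho$ and $\theta\in\Theta:={\rm supp}\,\pi$.
\end{itemize}
The condition on $\pi$ allows Lipschitz densities and uniform densities on boxes. The global requirements in A1 can be arranged by changing $f$ and $\sigma$ away from the values which the model uses.

Let $g_\theta$ be the map $x(0)\mapsto x(h)$. Let $P_\theta$ be the law of $\by$ given $\theta$, with $x_0$ integrated out, and let $\pi(\cdot\mid\by)$ be the posterior of $\theta$. Put $B=\{x:|x|\le M+1\}$. All vector norms are Euclidean, including those of sequences, and $\tv{P-Q}=\sup_A|P(A)-Q(A)|$. Constants $c,C>0$ may depend on the model and the priors, but never on $n$ or on the tuning parameters.

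\subsection{The relaxed model}

Let $g^m_\theta$ be the result of $m$ steps of length $h/m$ of the fourth order Runge--Kutta method. Differentiating a Runge--Kutta scheme gives the same scheme for the variational equation (Hairer et al., 2006, section VI.4). So, uniformly for $\theta$ in a bounded set,
\begin{equation}\label{rk}
\|g^m_\theta-g_\theta\|_{C^k}\le C_k\,m^{-4}\quad\text{on each bounded set, for each }k.
\end{equation}
The relaxed model of Lee et al.\ (2017) is
\begin{equation}\label{relaxed}
y_i=Hx_i+\sigma(\theta)\epsilon_i,\qquad x_i=g^m_\theta(x_{i-1})+u\eta_i,
\end{equation}
with independent standard normal $\eta_i$ and the same priors. Denote its data law by $P^{u,m}_\theta$ and its posterior by $\pi_{u,m}(\cdot\mid\by)$. Its error is
\[
\cE_n(u,m)=\E\,\tv{\pi_{u,m}(\cdot\mid\by)-\pi(\cdot\mid\by)},
\]
where $(x_0,\theta)$ is drawn from the prior and $\by$ from the true model \eqref{true}.

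\subsection{The shadowing constant}

Given $p\times p$ matrices $A_0,\ldots,A_{n-1}$, define $J:\bbR^{p(n+1)}\to\bbR^{pn}$ by
\begin{equation}\label{J}
(Jv)_i=v_i-A_{i-1}v_{i-1},\qquad i=1,\ldots,n.
\end{equation}
The \emph{shadowing constant} of these matrices is the smallest $K\ge1$ such that, for every $b$, the equation $Jv=b$ has a solution with $|v|\le K|b|$. The map $J$ is onto, and the solution of least norm is $Rb$ with $R=J^T(JJ^T)^{-1}$. Hence
\[
K=\max(1,\|R\|),\qquad \|R\|^{-1}=\min_{|w|=1}|J^Tw|.
\]
In particular, $\|R\|^{-1}$ is a 1-Lipschitz function of $J$. We write $K_n=K_n(x_0,\theta)$ for the shadowing constant of the Jacobians $A_i=Dg_\theta(x(ih))$ along the exact solution.

An analysis by Gronwall's inequality corresponds to the solution with $v_0=0$, which grows exponentially in a chaotic system. Here $v_0$ is free, so the expanding directions can be solved backward in time. This freedom is available because $x_0$ is integrated out.

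\section{Posterior Computation via Sequential Monte Carlo}\label{sec:smc}

We use the bootstrap filter of Gordon et al.\ (1993) with a small random walk on $\theta$, as in Kitagawa (1998). Let $0<u\le1$, and let $B'$ be a closed ball containing every point within distance $1$ of $\Theta$. Write $\bar x$ and $\bar\theta$ for the projections of $x$ on $B$ and of $\theta$ on $B'$. The state $z_i=(x_i,\theta_i)$ starts from the prior and evolves by
\begin{equation}\label{jitter}
x_i=g^m_{\bar\theta_{i-1}}(\bar x_{i-1})+u\eta_i,\qquad
\theta_i=\bar\theta_{i-1}+\frac{u}{\sqrt n}\,\xi_i,\qquad
y_i=H\bar x_i+\sigma(\bar\theta_i)\epsilon_i,
\end{equation}
with independent standard normal $\eta_i,\xi_i,\epsilon_i$. Let $k(z,z')$ be the transition density and $\ell(y\mid z)$ the observation density of \eqref{jitter}. The algorithm has the following steps.
\begin{itemize}
\item Draw $N$ independent copies $z_1^{(1)},\ldots,z_1^{(N)}$ of $z_1$.
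\item For $i=1,\ldots,n$, compute normalized weights $w_i^{(j)}\propto\ell(y_i\mid z_i^{(j)})$. If $i<n$, draw $z_{i+1}^{(1)},\ldots,z_{i+1}^{(N)}$ independently from $\sum_jw_i^{(j)}k(z_i^{(j)},\cdot)$.
\item Return the normal mixture $\hat\pi=\sum_jw_n^{(j)}N_q(\bar\theta_n^{(j)},n^{-1}u^2I_q)$.
\end{itemize}
Each observation is read once, and $f$ is evaluated $4nmN$ times. The error is
\[
\hat\cE_n(u,m,N)=\E\,\tv{\hat\pi-\pi(\cdot\mid\by)},
\]
where the expectation now also covers the random numbers of the algorithm.

\section{Convergence of the Posterior}\label{sec:conv}

\subsection{Convergence of the relaxed posterior}

The first theorem replaces the exponential factor of Gronwall's inequality by $nK_n^2$. Probabilities involving $K_n$ refer to the prior.

\begin{theorem}\label{thm:relax}
Consider models \eqref{true} and \eqref{relaxed}, and suppose A1 and A2 hold. Then, for all $n,m,\kappa\ge1$ and $u\ge0$,
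\[
\cE_n(u,m)\le 2\Pr(K_n>\kappa)+Cn\kappa^2(u+m^{-4}).
\]
\end{theorem}

\subsection{Convergence of the particle approximation}

A smaller $u$ makes the relaxed model more accurate and harder to filter. The next theorem shows that the price is only polynomial in $1/u$ and $n$.

\begin{theorem}\label{thm:smc}
Consider the algorithm of section \ref{sec:smc}, and suppose A1 and A2 hold. Then, for all $n,m,N,\kappa\ge1$ and $0<u\le1$,
\[
\hat\cE_n(u,m,N)\le 2\Pr(K_n>\kappa)+Cn\kappa^2(u+m^{-4})+C\Big(\frac{n^{2+q/2}}{Nu^{p+q}}\Big)^{1/2}.
\]
\end{theorem}

If $K_n/n^\alpha\to0$ in probability for some $\alpha>0$, we can choose $\kappa=o(n^\alpha)$ with $\Pr(K_n>\kappa)\to0$. This gives the following consequence.

\begin{corollary}\label{cor:poly}
Suppose A1 and A2 hold and $K_n/n^\alpha\to0$ in prior probability for some $\alpha>0$. Take
\[
u=n^{-1-2\alpha},\qquad m=\lceil u^{-1/4}\rceil,\qquad N/n^{2+q/2+(1+2\alpha)(p+q)}\to\infty.
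\]
Then $\cE_n(u,m)\to0$ and $\hat\cE_n(u,m,N)\to0$.
\end{corollary}

\subsection{Choice of the relaxation parameter for hyperbolic systems}

Theorem \ref{thm:relax} does not exploit the fact that the added noise has mean zero. We can do so under a uniform assumption.
\begin{itemize}
\item[A3.] There are a compact set $U\supset{\rm supp}\,\rho$ and a constant $\kappa_0$ such that $g_\theta(U)\subset{\rm int}\,U$ and $K_n(x_0,\theta)\le\kappa_0$ for all $n$, $x_0\in U$ and $\theta\in\Theta$.
\end{itemize}

\begin{theorem}\label{thm:hyp}
Consider models \eqref{true} and \eqref{relaxed}. Suppose A1--A3 hold and $\rho$ is $C^\infty$. Then, for all $n,m\ge1$ and $u\ge0$,
\[
\cE_n(u,m)\le2\sup_{\theta\in\Theta}\tv{P^{u,m}_\theta-P_\theta}\le C(\sqrt n\,u^2+nm^{-4}).
\]
In particular, the error vanishes if $u=o(n^{-1/4})$ and $m/n^{1/4}\to\infty$.
\end{theorem}

Note that the total variance $nu^2$ of the added noise may tend to infinity.

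\section{Examples}\label{sec:ex}

\subsection{Newton's law of cooling}

Let $\dot x=-\lambda x$ with known $\lambda>0$, where $x$ is the temperature relative to the surroundings, and let $H=1$. The unknown parameter is $\theta=\sigma^2$, with a Lipschitz prior density whose support is a compact subset of $(0,\infty)$. Let $\rho$ be smooth with compact support. The origin is a hyperbolic attractor, and A3 holds with $\kappa_0=(1-e^{-\lambda h})^{-1}$. We write $m=\infty$ for the exact solver.

\begin{proposition}\label{prop:newton}
In this model, $\liminf_n\cE_n(cn^{-1/4},\infty)>0$ for every $c>0$.
\end{proposition}

Thus the condition on $u$ in Theorem \ref{thm:hyp} is the best possible under its assumptions.

\subsection{FitzHugh--Nagumo and Lotka--Volterra models}

Solving $Jv=b$ forward from $v_0=0$ gives $K_n\le n\max_{j\le l\le n}\|A_{l-1}\cdots A_j\|$, where an empty product is the identity. This is enough for regular oscillations.

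Suppose that a solution of an autonomous equation, such as the FitzHugh--Nagumo equation, converges to a hyperbolic attracting cycle. On the cycle the products are bounded, by Floquet theory. The solution approaches a solution on the cycle exponentially fast, so the coefficients of the two variational equations differ by an integrable function. The products therefore stay bounded, and $K_n=O(n)$.

For the Lotka--Volterra equation with positive rates, the flow near a nonconstant positive solution has the form $(I,\phi)\mapsto(I,\phi+t\omega(I))$ in action-angle coordinates. The products are $O(n)$, and $K_n=O(n^2)$.

Hence Corollary \ref{cor:poly} applies to priors which satisfy A2 and are carried by such solutions, with any $\alpha>1$ and any $\alpha>2$, respectively.

\subsection{Hyperbolic attractors}

A compact invariant set of a diffeomorphism is hyperbolic if the tangent space over it has a continuous invariant splitting into a uniformly contracted and a uniformly expanded subbundle.

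\begin{proposition}\label{prop:hyp}
Suppose A1 and A2 hold and $U\supset{\rm supp}\,\rho$ is compact. If, for every $\theta\in\Theta$, $g_\theta(U)\subset{\rm int}\,U$ and the intersection of the forward images of $U$ under $g_\theta$ is hyperbolic, then A3 holds.
\end{proposition}

A chaotic example is the periodically forced pair of van der Pol oscillators of Kuznetsov (2005), observed once per forcing period. Wilczak (2010) proved that its attractor is hyperbolic. By Theorem \ref{thm:hyp} and Proposition \ref{prop:newton}, such a system tolerates at least the same order of relaxation as Newton's law of cooling.

\subsection{The Lorenz equations}

In this subsection subscripts denote coordinates. The Lorenz equations are
\[
\dot x_1=\theta_1(x_2-x_1),\qquad \dot x_2=\theta_2x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\theta_3x_3.
\]
Tucker (2002) proved that they have a robust chaotic attractor at $\theta^*=(10,28,8/3)$. For $\theta$ near $\theta^*$ we denote the attractor by $\Lambda_\theta$. Its basin is the set of initial values whose solutions converge to $\Lambda_\theta$, and it contains a fixed neighborhood of $\Lambda_{\theta^*}$. Proposition \ref{prop:hyp} does not apply, because the direction of the flow is neutral and solutions pass arbitrarily close to an equilibrium.

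\begin{theorem}\label{thm:lorenz}
There is a neighborhood $\Theta_0$ of $\theta^*$ such that the following hold for every $h>0$ and every observation matrix $H$.
\begin{itemize}
\item[(i)] For every $\theta\in\Theta_0$ and Lebesgue almost every $x_0$ in the basin of $\Lambda_\theta$, we have $K_n(x_0,\theta)=o(n^{3/2})$.
\item[(ii)] Suppose A2 holds, $\Theta\subset\Theta_0$, and ${\rm supp}\,\rho$ lies in the basin of $\Lambda_\theta$ for every $\theta\in\Theta$. If $\sigma$ is known, then
\[
\cE_n(n^{-4},n)\to0\qquad\text{and}\qquad\hat\cE_n(n^{-4},n,n^{28})\to0.
\]
If $\log\sigma$ is added as a fourth unknown parameter, the same holds with $N=n^{33}$.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

Sensitive dependence on the initial value does not by itself make the posterior of an ODE parameter hard to compute. For the Lorenz attractor and for hyperbolic attractors, under the stated assumptions on the priors, a polynomially small relaxation has a negligible effect on the law of the data. At the same time it smooths the model enough for polynomially many particles to follow it.

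The results have several limitations. They concern the marginal posterior of $\theta$, and they are averaged over the prior and not uniform in the true value. The number of particles is exponential in $p+q$. The filter uses a random walk on $\theta$, so nothing is claimed for the Liu--West shrinkage used by Lee et al.\ (2017). The exponent $1/4$ is shown to be optimal over the class A3, not for each of its members, and we do not expect the Lorenz exponents to be optimal. Finally, we do not know whether $K_n$ grows polynomially for general nonuniformly hyperbolic systems. By Corollary \ref{cor:poly}, a polynomial bound for any such system satisfying A1 and A2 would give a polynomial-time method for it.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first lemma is a standard way to pass from joint laws to posteriors.

\begin{lemma}\label{lem:post}
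Let ${\bf P}$ and ${\bf Q}$ be laws of $(\theta,\by)$. Then
$\E_{\bf P}\tv{{\bf P}(\cdot\mid\by)-{\bf Q}(\cdot\mid\by)}\le2\tv{{\bf P}-{\bf Q}}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:post}]
The left side is the distance from ${\bf P}$ to the law ${\bf P}(d\by){\bf Q}(d\theta\mid\by)$. The distance from this law to ${\bf Q}$ equals the distance between the two marginals of $\by$, which is at most $\tv{{\bf P}-{\bf Q}}$.
\end{proof}

The next lemma is a shadowing lemma which keeps track of probability. For a path $X=(x_0,\ldots,x_n)$ we write $HX=(Hx_1,\ldots,Hx_n)$.

\begin{lemma}\label{lem:transport}
Suppose A1 and A2 hold, and fix $\theta\in\Theta$. Let $b_1,\ldots,b_n:B\to\bbR^p$ be smooth and put $\delta^2=\sum_i\|b_i\|^2_{C^2(B)}$. Draw $x_0$ from $\rho$ and let $x_i=g_\theta(x_{i-1})+b_i(x_{i-1})$. If the path stays in $B$, let $y_i=Hx_i+\sigma(\theta)\epsilon_i$ for all $i$. Otherwise let $\by$ be arbitrary. Then the law $Q$ of $\by$ satisfies, for all $\kappa\ge1$,
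\[
\tv{P_\theta-Q}\le\Pr(K_n>\kappa\mid\theta)+C\sqrt n\,\kappa^2\delta,
\]
where $C$ does not depend on $\theta$ or on the $b_i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
We may assume that $\sqrt n\,\kappa^2\delta$ is below a small constant, since the bound is trivial otherwise. For $X$ in the interior of $B^{n+1}$ and $0\le\tau\le1$, put
\[
b(X)_i=b_i(x_{i-1}),\qquad G_\tau(X)_i=x_i-g_\theta(x_{i-1})-\tau b_i(x_{i-1}).
\]
The Jacobian $J=DG_\tau(X)$ has the form \eqref{J}. Let $R=J^T(JJ^T)^{-1}$ and $V_\tau(X)=Rb(X)$, and consider the flow $dX_\tau/d\tau=V_\tau(X_\tau)$. Since $JV_\tau=b=-\partial_\tau G_\tau$, the value of $G_\tau(X_\tau)$ is constant along the flow.

\emph{Step 1: existence of the flow.} Let $O=\{x:\rho(x)>0,\ K_n(x,\theta)\le\kappa\}$, and let $X_0$ be the exact path from a point $x\in O$. As long as $\|R\|\le2\kappa$, we have
\begin{equation}\label{move}
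|V_\tau|\le2\kappa\delta,\qquad |X_\tau-X_0|\le2\kappa\delta<1/2.
\end{equation}
So $X_\tau$ stays inside $B^{n+1}$, and $J$ differs from its initial value by at most $C\kappa\delta\le1/(4\kappa)$ in operator norm. This gives $\|R\|\le4\kappa/3$. By continuity the flow exists up to $\tau=1$ and satisfies \eqref{move}.

Since $G_1(X_1)=0$, the endpoint $X_1$ is a perturbed path. Call its initial value $\Phi(x)$. The map $\Phi$ is smooth on a neighborhood of $O$. It is injective, because the flow is injective and a perturbed path is determined by its initial value.

\emph{Step 2: the Jacobian.} For each $\tau$, the change of variables $X\mapsto(x_0,G_\tau(X))$ is triangular with determinant one. In these variables the flow leaves the second component fixed. Liouville's formula therefore gives
\begin{equation}\label{liouville}
\det D\Phi(x)=\exp\int_0^1\dv V_\tau(X_\tau)\,d\tau .
\end{equation}
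Write $V=V_\tau=J^Tw$ with $w=(JJ^T)^{-1}b$, so that $|w|\le4\kappa^2\delta$. Let $J'[v]$ be the derivative of $J$ in the direction $v$. Second derivatives are symmetric, so $J'[v]V=J'[V]v$. We differentiate $JV=b$ and $V=J^Tw$, and use $(I-RJ)J^T=0$, to get
\[
RJ\,DV=R(Db-J'[V]),\qquad (I-RJ)\,DV\,v=(I-RJ)J'[v]^Tw .
\]
The matrix $Db-J'[V]$ has at most $n$ nonzero $p\times p$ blocks, and the $i$th has norm at most $\|b_i\|_{C^2}+C|V_{i-1}|$. By the Cauchy--Schwarz inequality,
\[
|\tr(RJ\,DV)|\le C\|R\|\sqrt n\,(\delta+|V|)\le C\sqrt n\,\kappa^2\delta .
\]
The map $v\mapsto J'[v]^Tw$ is block diagonal with norm at most $C|w|$, and $I-RJ$ is an orthogonal projection of rank $p$. Hence $|\tr((I-RJ)DV)|\le C\kappa^2\delta$. Adding the two traces and using \eqref{liouville}, we obtain $\det D\Phi\ge e^{-\varepsilon}$ on $O$, where $\varepsilon=C\sqrt n\,\kappa^2\delta$.

\emph{Step 3: comparison of the laws.} Let $\varphi_X$ be the density of $N(HX,\sigma^2I)$. By the change of variables $\Phi$, the measure $Q$ dominates the measure with density
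\[
\int_O e^{-\varepsilon}\rho(\Phi(x))\,\varphi_{X_1}(\by)\,dx,
\]
while $P_\theta$ has density $\int\rho(x)\varphi_{X_0}(\by)\,dx$. The total variation distance is the mass of $(P_\theta-Q)_+$. It is thus at most
\[
\Pr(K_n>\kappa\mid\theta)+\int_O\big(\rho(x)-e^{-\varepsilon}\rho(\Phi(x))\big)_+dx+\int_O\rho(x)\|\varphi_{X_0}-\varphi_{X_1}\|_{L^1}\,dx .
\]
By \eqref{move} and A2, the second term is at most $\varepsilon+C\kappa\delta$, and the third is at most $C\kappa\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relax}]
Condition on the $\eta_i$ and apply Lemma \ref{lem:transport} with $b_i=g_\theta^m-g_\theta+u\eta_i$. By \eqref{rk}, $\E\delta\le C\sqrt n\,(u+m^{-4})$. Convexity of the total variation distance gives
\[
\tv{P_\theta-P_\theta^{u,m}}\le\Pr(K_n>\kappa\mid\theta)+Cn\kappa^2(u+m^{-4}).
\]
Now integrate over $\theta$ and apply Lemma \ref{lem:post}.
\end{proof}

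\begin{proof}[Proof of Theorem \ref{thm:smc}]
Let ${\bf P}$ be the law of $(\theta,\by)$ under the true model, and let ${\bf Q}$ be the law of $(\theta_{n+1},\by)$ under \eqref{jitter}.

\emph{Step 1: the artificial dynamics.} Put $\zeta_0=0$ and $\zeta_i=un^{-1/2}(\xi_1+\cdots+\xi_i)$. By Doob's inequality, the event $\max_{i\le n+1}|\zeta_i|\le1/2$ fails with probability at most $Cu$. Condition on values of $(\xi_i,\eta_i)_i$ for which it holds. Then no $\theta_i$ is moved by the projection, and $\theta_{n+1}$ has density $\pi(\cdot-\zeta_{n+1})$. This density is within $C|\zeta_{n+1}|$ of $\pi$ in $L^1$.

Given also $\theta_{n+1}=\theta\in\Theta$, we have $\theta_i=\theta+\zeta_i-\zeta_{n+1}$, and $x_0$ still has density $\rho$. Replacing each $\sigma(\theta_i)$ by $\sigma(\theta)$ changes the law of $\by$ by at most $C\sum_i|\zeta_i-\zeta_{n+1}|$. Lemma \ref{lem:transport} then applies with $b_i=g^m_{\theta_{i-1}}-g_\theta+u\eta_i$, for which
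\[
\|b_i\|_{C^2(B)}\le C\big(m^{-4}+|\zeta_{i-1}-\zeta_{n+1}|+u|\eta_i|\big).
\]
Since $\E|\zeta_i-\zeta_{n+1}|^2\le2qu^2$, averaging over $\theta$ and the noise gives
\begin{equation}\label{PQ}
\tv{{\bf P}-{\bf Q}}\le\Pr(K_n>\kappa)+Cn\kappa^2(u+m^{-4}).
\end{equation}

\emph{Step 2: one sampling step.} For a probability measure $\nu$ on $\bbR^{p+q}$, let $\nu\cL$ be the law of $(y,z')$ with density $\int\ell(y\mid z)k(z,z')\,\nu(dz)$. Let $\nu k$ be the density of its second component, and let $\nu^N$ be the empirical measure of $N$ independent draws from $\nu$.

Because of the projections in \eqref{jitter}, the function $\ell^*(y)=\sup_z\ell(y\mid z)$ is integrable, and each moment of $\nu k$ is bounded uniformly in $\nu$, $m$, $n$ and $u\le1$. The Cauchy--Schwarz inequality with weight $(1+|z'|)^{p+q+1}$ then gives $\int(\nu k)^{1/2}dz'\le C$. Also $k\le k^*:=n^{q/2}u^{-p-q}$. The density of $\nu^N\cL$ at $(y,z')$ is an unbiased estimate of that of $\nu\cL$, with variance at most $N^{-1}\ell^*(y)^2k^*\,\nu k(z')$. Integrating the standard deviation, we find
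\begin{equation}\label{kde}
\E\tv{\nu^N\cL-\nu\cL}\le C(k^*/N)^{1/2}\qquad\text{for every }\nu .
\end{equation}

\emph{Step 3: accumulation.} Let $\nu_i$ be the distribution from which the algorithm draws the particles $z_i^{(j)}$, and let $\nu_i^N$ be their empirical measure. Thus $\nu_1$ is the law of $z_1$, and $\nu_{i+1}$ is the conditional law of $z'$ given $y=y_i$ under $\nu_i^N\cL$. We use this to define $\nu_{n+1}$ as well. Represent the random numbers by seeds $S=(S_1,\ldots,S_n)$, one for each sampling step, which are independent of each other and of the data. Then $\nu_i$ is a function of $(y_{1:i-1},S_{1:i-1})$, and $\nu_i^N$ is a function of $(y_{1:i-1},S_{1:i})$.

For fixed $S$ and $0\le i\le n$, define a law ${\bf Q}^i_S$ of $(\theta_{n+1},\by)$ as follows. For $l=1,\ldots,i$ in turn, draw $y_l$ from the first marginal of $\nu_l^N\cL$. Then draw $z_{i+1}$ from $\nu_{i+1}$ and continue according to \eqref{jitter}. We have ${\bf Q}_S^0={\bf Q}$. Under ${\bf Q}_S^n$, the conditional law of $\theta_{n+1}$ given $\by$ is the output $\hat\pi$.

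The laws ${\bf Q}_S^{i-1}$ and ${\bf Q}_S^i$ give $y_{1:i-1}$ the same distribution, and this distribution does not depend on $S_i$. Given $y_{1:i-1}$, they draw $(y_i,z_{i+1})$ from $\nu_i\cL$ and $\nu_i^N\cL$, respectively, and afterwards they apply the same Markov kernel. We average over $S_i$ first, with $y_{1:i-1}$ and $S_{1:i-1}$ fixed. By \eqref{kde},
\[
\E_S\tv{{\bf Q}_S^i-{\bf Q}_S^{i-1}}\le C(k^*/N)^{1/2}.
\]
Hence $\E_S\tv{{\bf Q}_S^n-{\bf Q}}\le Cn(k^*/N)^{1/2}$. Finally, Lemma \ref{lem:post} for each fixed $S$ gives $\hat\cE_n\le2\E_S\tv{{\bf P}-{\bf Q}_S^n}$. Together with \eqref{PQ}, this proves the theorem.
\end{proof}

For Theorem \ref{thm:hyp} we need a bound on the shadowing constant to persist under small perturbations. This is a form of the roughness of exponential dichotomies. We prove it by the localization method used for Schr\"odinger operators (Simon, 1983).

\begin{lemma}\label{lem:window}
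Let $g$ be a smooth map and $U$ a compact set with $g(U)\subset U$. Suppose the Jacobians along every finite orbit in $U$ have shadowing constant at most $\kappa$. Then there is a $\delta>0$ with the following property. If
\[
\dist(x_i,U)\le\delta,\qquad|x_i-g(x_{i-1})|\le\delta,\qquad\|A_i-Dg(x_i)\|\le\delta
\]
for all $i$, then $A_0,\ldots,A_{n-1}$ have shadowing constant at most $4\kappa$. The number $\delta$ depends only on $\kappa$ and on a $C^2$ bound for $g$ on a ball containing the unit neighborhood of $U$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Fix an integer $L$. If $\delta$ is small enough, depending on $L$, any $2L$ or fewer consecutive matrices $A_i$ are within $1/(2\kappa)$ of the Jacobians along an exact orbit in $U$. Hence $|w|\le2\kappa|J^Tw|$ whenever $w$ is supported on at most $2L$ consecutive times.

Take translates $\chi_l$ of a cosine bump such that $\sum_l\chi_l^2=1$, $\chi_l(j)=0$ for $|j-lL|\ge L$, and each $\chi_l$ is $(2/L)$-Lipschitz. With $w_0=w_{n+1}=0$ we have $(J^Tw)_j=w_j-A_j^Tw_{j+1}$, so
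\[
(J^T(\chi_lw))_j=\chi_l(j)(J^Tw)_j-(\chi_l(j+1)-\chi_l(j))A_j^Tw_{j+1}.
\]
For an arbitrary $w$, it follows that
\[
|w|=\Big(\sum_l|\chi_lw|^2\Big)^{1/2}\le2\kappa\Big(\sum_l|J^T(\chi_lw)|^2\Big)^{1/2}\le2\kappa\big(|J^Tw|+C|w|/L\big),
\]
where $C$ depends only on a bound for the $\|A_j\|$. Choose $L\ge4\kappa C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
The first inequality is Lemma \ref{lem:post}. For the second we may assume that $m$ exceeds a large constant and that $\sqrt n\,u^2\le1$. All bounds below are uniform in $\theta\in\Theta$. Lemma \ref{lem:transport} with $\kappa=\kappa_0$ gives $\tv{P_\theta-P_\theta^{0,m}}\le Cnm^{-4}$. It remains to compare $P_\theta^{0,m}$ with $P_\theta^{u,m}$.

For $\omega\in\bbR^{pn}$, let $X(x_0,\omega)$ be the path $x_i=g_\theta^m(x_{i-1})+\omega_i$. Define $J$ and $R$ from the Jacobians of $g^m_\theta$ along the path. By A3, \eqref{rk} and Lemma \ref{lem:window}, there is a $\delta>0$, independent of $n$, such that
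\begin{equation}\label{good}
x_0\in U,\ \ \omega\in[-\delta,\delta]^{pn}\quad\Longrightarrow\quad X(x_0,\omega)\in U^{n+1},\ \ \|R\|\le4\kappa_0 .
\end{equation}
Consider smooth functions $F(X,\epsilon)$ which vanish for $x_0\notin{\rm supp}\,\rho$ and which, with their derivatives, grow at most polynomially in $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$. For these define
\[
\av F(\omega)=\int\E_\epsilon F(X(x_0,\omega),\epsilon)\,dx_0 .
\]
Let $\psi$ be a smooth compactly supported function of $\by=HX+\sigma\epsilon$ with $|\psi|\le1$. Then $\av{\rho\psi}(\omega)$ is the expectation of $\psi(\by)$ given the perturbation $\omega$. We shall show that its Laplacian in $\omega$ satisfies
\begin{equation}\label{lap}
|\Delta\av{\rho\psi}|\le C\sqrt n\qquad\text{on }[-\delta,\delta]^{pn}.
\end{equation}
This suffices. Indeed, $u\eta$ is the position at time $u^2$ of a Brownian motion in $\bbR^{pn}$. This motion leaves the cube by that time with probability at most $4pn\,e^{-\delta^2/(2u^2)}\le Cnu^4$. Dynkin's formula for the stopped motion gives
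\[
|\E\av{\rho\psi}(u\eta)-\av{\rho\psi}(0)|\le C\sqrt n\,u^2+Cnu^4\le C\sqrt n\,u^2,
\]
and we take the supremum over $\psi$.

\emph{Step 1: integration by parts.} Let $a$ and $b$ run over the $pn$ coordinates of $\omega$, and let $V_a(X)$ be the $a$th column of $R$. Define
\[
\cD_a=V_a\cdot\nabla_X-\sigma^{-1}HV_a\cdot\nabla_\epsilon,\qquad
s_a=\dv V_a+\sigma^{-1}HV_a\cdot\epsilon,\qquad \cT_aF=\cD_aF+s_aF .
\]
The coordinates $(x_0,\omega)$ preserve volume. Since $JR=I$, in these coordinates $V_a=\partial/\partial\omega_a+Z_a\cdot\nabla_{x_0}$ for some smooth $Z_a$, and $\dv V_a=\dv_{x_0}Z_a$. Integration by parts in $x_0$ gives $\partial\av F/\partial\omega_a=\av{V_a\cdot\nabla_XF+F\dv V_a}$. The other two terms of $\av{\cT_aF}$ cancel, by Gaussian integration by parts in $\epsilon$. Thus
\begin{equation}\label{ibp}
\frac{\partial}{\partial\omega_a}\av F=\av{\cT_aF},\qquad \Delta\av F=\sum_a\av{\cT_a^2F}.
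\end{equation}
The product rule gives
\begin{equation}\label{leib}
\cT_a^2(FG)=F\,\cT_a^2G+2(\cD_aF)\cT_aG+(\cD_a^2F)G .
\end{equation}
In particular $\sum_a\cT_a^2\rho=\rho W+r$, where
\[
W=\sum_a(s_a^2+\cD_as_a),\qquad r=\sum_a(2s_a\cD_a\rho+\cD_a^2\rho).
\]
Since $\cD_a\by=0$, we have $\cD_a\psi=0$, and so
\begin{equation}\label{score}
\Delta\av{\rho\psi}=\av{\psi(\rho W+r)} .
\end{equation}

\emph{Step 2: locality.} Every coordinate of $X$, $\omega$ or $\epsilon$ belongs to a time in $\{0,\ldots,n\}$. Call a family of functions $F_{a_1\ldots a_j}(X,\epsilon)$, indexed by $j\ge1$ such coordinates, \emph{local} if the following holds. For every $l\ge0$ and $1\le t<\infty$ there are $C$ and $\gamma<1$, independent of $n$, $m$ and $\theta$, such that
\[
\big(\E_\epsilon|\partial_{c_1}\cdots\partial_{c_l}F_{a_1\ldots a_j}|^t\big)^{1/t}\le C\gamma^{\,d}
\]
at all paths in \eqref{good}. Here the derivatives are in coordinates of $X$ or $\epsilon$, and $d$ is the diameter of the set of times of $a_1,\ldots,a_j,c_1,\ldots,c_l$. Locality is preserved by the following operations:
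\begin{itemize}
\item differentiating, which adds an index, or setting two indices equal;
\item multiplying two families which share an index, by the inequality of H\"older and because the diameter of the union is at most the sum of the diameters;
\item summing over one index while another remains, since the sum is at most $C(1+d)\gamma^d$, with $d$ the diameter for the remaining indices.
\end{itemize}

The entries of $J$ and the coordinates of $\epsilon$ are local families. The matrix $\Sigma=JJ^T$ is block tridiagonal, and by \eqref{good} its spectrum lies in a fixed interval $[c_1,C_1]\subset(0,\infty)$. The series $\Sigma^{-1}=C_1^{-1}\sum_{j\ge0}(I-\Sigma/C_1)^j$ shows that the entries of $\Sigma^{-1}$ decay exponentially away from the diagonal (see also Demko et al., 1984). Repeated use of $\partial\Sigma^{-1}=-\Sigma^{-1}(\partial\Sigma)\Sigma^{-1}$ shows that they form a local family. Hence the entries of $R$ and the functions $s_a$ are local, and $\cD_b$ turns a local family into a local family with the additional index $b$. The function $\rho(x_0)$ is local, if we give it one index fixed at time $0$.

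It follows that $s_a^2+\cD_as_a$, $\cD_bW$, $\cD_b^2W$, $r$, $\cD_br$ and $\cD_b^2r$ are local. Therefore, in each $L^t$ norm with respect to $\epsilon$ and uniformly in $b$,
\begin{equation}\label{sizes}
W=O(n),\qquad r,\ \ \cT_b^2r,\ \ \cT_b\rho,\ \ \cD_bW,\ \ \cD_b^2W=O(1).
\end{equation}

\emph{Step 3: the second moment of $W$.} We obtain this from an identity of Bartlett type, so no decay of correlations is needed. The function $\av\rho$ is identically $1$. Hence \eqref{ibp} gives $\av{\rho W}=-\av r$ for all $\omega$. Take the Laplacian of both sides, using \eqref{ibp} and also \eqref{leib} with $F=W$ and $G=\rho$. The result is
\[
\av{W(\rho W+r)}+\sum_b\av{2(\cD_bW)\cT_b\rho+\rho\,\cD_b^2W}=-\sum_b\av{\cT_b^2r}.
\]
All integrals in $x_0$ are over the bounded set ${\rm supp}\,\rho$. By \eqref{sizes}, the two sums and $\av{Wr}$ are $O(n)$. Thus $\av{\rho W^2}\le Cn$ on the cube. Now \eqref{score} gives
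\[
|\Delta\av{\rho\psi}|\le\av{\rho W^2}^{1/2}+\av{|r|}\le C\sqrt n,
\]
which is \eqref{lap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:newton}]
Put $a=e^{-\lambda h}$, $s=u^2=c^2/\sqrt n$ and ${\bf e}=(y_i-a^ix_0)_{i\le n}$. Given $(x_0,\theta)$, the relaxed model says that ${\bf e}\sim N(0,\theta I+s\Gamma)$. Here $\Gamma$ is the covariance matrix of an autoregression started at zero, so $\|\Gamma\|\le(1-a)^{-2}$ and $n^{-1}\tr\Gamma\to\gamma:=(1-a^2)^{-1}$. The log likelihood $l_s$ satisfies
\begin{align*}
\partial_\theta l_s&=-\tfrac12\tr(\theta I+s\Gamma)^{-1}+\tfrac12{\bf e}^T(\theta I+s\Gamma)^{-2}{\bf e}\\
&=\frac{|{\bf e}|^2-n\theta}{2\theta^2}+\frac{s\tr\Gamma}{2\theta^2}-\frac{s\,{\bf e}^T\Gamma{\bf e}}{\theta^3}+O\big(s^2(n+|{\bf e}|^2)\big).
\end{align*}
Let the data come from the true model with parameter $\theta_0$, where $\pi(\theta_0)>0$. Uniformly in $x_0\in{\rm supp}\,\rho$, we have $|{\bf e}|^2=|\by|^2+O_P(1)$ and ${\bf e}^T\Gamma{\bf e}=\theta_0\tr\Gamma+O_P(\sqrt n)$. Write $\theta=\theta_0+t/\sqrt n$ and $Z_n=\sqrt n\,(|\by|^2/n-\theta_0)$. Then
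\[
\partial_tl_s=\frac{Z_n-c^2\gamma-t}{2\theta_0^2}+o_P(1),
\]
uniformly in $x_0$ and in $|t|\le L$, for each fixed $L$. By the uniformity, the same expansion holds after $x_0$ is integrated out. So on $[-L,L]$ the relaxed posterior density of $t$ is proportional to that of $N(Z_n-c^2\gamma,2\theta_0^2)$, up to a factor $1+o_P(1)$. For the true posterior we obtain $N(Z_n,2\theta_0^2)$ in the same way.

Under the true Bayesian model, $\E(\theta-|\by|^2/n)^2\le C/n$. This holds for the true parameter and for a posterior draw alike. We can therefore choose $L$ so that, with probability at least $1/2$, we have $|Z_n|\le L$ and the true posterior gives mass at least $1/2$ to $|t|\le L$. On this event the two posteriors conditioned on $|t|\le L$ are at distance at least $c'-o_P(1)$, for a constant $c'>0$. That distance is at most four times the distance between the unconditioned posteriors. Taking expectations completes the proof.
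\end{proof}

In the last two proofs we use the following remark. Suppose the $A_i$ have bounded inverses and $i_0$ is fixed. After solving the equations $(Jv)_i=b_i$ for $i>i_0$, we can solve the first $i_0$ equations backward. So the initial part of an orbit changes a bound on the shadowing constant by at most a constant factor.

\begin{proof}[Proof of Proposition \ref{prop:hyp}]
Fix $\theta_0\in\Theta$, and let $\Lambda$ be the hyperbolic set of $g_{\theta_0}$. Along an orbit in $\Lambda$, solve the contracted component of $Jv=b$ forward from time $0$ and the expanded component backward from time $n$. This gives $|v_j|\le C\sum_ie^{-c|i-j|}|b_i|$, so the shadowing constants on $\Lambda$ are bounded. Let $\delta$ be given by Lemma \ref{lem:window} for $g_{\theta_0}$ and $\Lambda$.

For some $i_0$, the $i_0$th image of $U$ under $g_{\theta_0}$ lies within $\delta/2$ of $\Lambda$. For $\theta\in\Theta$ near $\theta_0$, the $i_0$th image of $U$ under $g_\theta$, and hence every later image, lies within $\delta$ of $\Lambda$. For such $\theta$ we also have $\|g_\theta-g_{\theta_0}\|_{C^1(U)}\le\delta$. The lemma and the remark above bound $K_n(x_0,\theta)$ uniformly in $n$, $x_0\in U$ and these $\theta$. Since $\Theta$ is compact, A3 follows.
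\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lorenz}]
We use the following published facts about $\Lambda=\Lambda_\theta$, which hold for all $\theta$ near $\theta^*$. They rest on Tucker (2002). For (L1) see Ara\'ujo et al.\ (2015, section 2) and Ara\'ujo and Melbourne (2019, Proposition 2.7). For (L2) see Bahsoun et al.\ (2020, section 2, Lemma 3.3 and Proposition 4.1).
\begin{itemize}
\item[(L1)] The only equilibrium in $\Lambda$ is the origin. Its eigenvalues satisfy $\lambda_{ss}<\lambda_s<0<\lambda_u$. Over $\Lambda$ there is a continuous invariant splitting $E^s\oplus E^{cu}$ into a line and a plane, and at the origin $E^s$ is the eigenline of $\lambda_{ss}$. The flow contracts $E^s$ and expands area in $E^{cu}$, both at uniform exponential rates. The bundle $E^s$ extends to a continuous, invariant and uniformly contracted bundle on a neighborhood of $\Lambda$.
\item[(L2)] There is a cross-section, at positive distance from the origin, which almost every solution in the basin meets. It has $C^1$ coordinates $(\xi,\xi')$ in which the first component of the return map is a function $T(\xi)$ of $\xi$ alone. The return time equals $-\lambda_u^{-1}\log|\xi|+O(1)$ and is bounded away from zero. The images of Lebesgue measure under the iterates $T^j$ have uniformly bounded densities.
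\end{itemize}
At $\theta^*$ we have $\lambda_s=-8/3$ and $\lambda_u=(\sqrt{1201}-11)/2>11.8$. Choose $\Theta_0$ so that (L1) and (L2) hold and $|\lambda_s|/\lambda_u<1/4$ on it. Fix $\theta\in\Theta_0$ and $\varepsilon>0$ with
\[
\gamma:=(1+\varepsilon)(|\lambda_s|+\varepsilon)/\lambda_u<1/4 .
\]
In the rest of the proof, constants may depend on $(x_0,\theta)$.

\emph{Step 1: time spent near the origin.} By (L2), the set $\{\xi:|T^j\xi|<j^{-1-\varepsilon}\}$ has measure $O(j^{-1-\varepsilon})$. By the Borel--Cantelli lemma, for almost every $\xi$ we have $|T^j\xi|\ge cj^{-1-\varepsilon}$ for all $j\geq 1$. The solutions through a null subset of the cross-section fill a null subset of $\bbR^3$, so this bound holds for almost every $x_0$ in the basin. Fix such an $x_0$.

Let $\mathcal N$ be a small open ball around the origin which is disjoint from the cross-section. There are $O(t)$ returns before time $t$. Hence, for $t\ge1$, each visit to $\mathcal N$ which begins before time $t$ lasts at most
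\[
\tau(t)=(1+\varepsilon)\lambda_u^{-1}\log t+C .
\]

\emph{Step 2: the direction of the flow.} Near $\Lambda$, the linearized flow acts on the quotient planes $\bbR^3/E^s$, which we identify with $(E^s)^\perp$. Let $d(t)=\dist(f(x(t)),E^s_{x(t)})$ be the norm of the velocity in this quotient. We claim that
\begin{equation}\label{speed}
ct^{-\gamma}\le d(t)\le C\qquad\text{for all large }t .
\end{equation}
The upper bound is clear. At a point $x\in\Lambda\setminus\{0\}$ we have $f(x)\notin E^s_x$, since otherwise $|f|$ would grow exponentially along the backward orbit, which stays in the compact set $\Lambda$. By continuity and compactness, $d(t)\ge c$ whenever $t$ is large and $x(t)\notin\mathcal N$.

At the origin, the action on the quotient has exponents $\lambda_s$ and $\lambda_u$. So for some $t_1$, its time $t_1$ map has smallest singular value greater than $e^{-(|\lambda_s|+\varepsilon)t_1}$. By continuity the same is true at all points of $\mathcal N$, if $\mathcal N$ was chosen small enough. The linearized flow carries $f(x(t'))$ to $f(x(t))$. Taking $t'$ to be the last time of entry into $\mathcal N$, we get, for $x(t)\in\mathcal N$ and $t$ large,
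\[
d(t)\ge c\,e^{-(|\lambda_s|+\varepsilon)\tau(t)}\ge ct^{-\gamma}.
\]
This proves \eqref{speed}.

\emph{Step 3: a triangular system.} On $\Lambda$, the projection of $E^{cu}$ on the quotient has bounded distortion, so area in the quotient is expanded at a uniform exponential rate. Choose a time over which it is expanded by a factor of at least $4$ on $\Lambda$. Over that time it is expanded by at least $2$ near $\Lambda$. Hence the exponential expansion also holds along our solution, from some time on.

Take $i_0$ large, and put $d_i=d(ih)$ for $i\ge i_0$. At each point $x(ih)$, choose an orthonormal basis adapted to the invariant flag $E^s\subset E^s+\bbR f\subset\bbR^3$. In these bases $A_i$ is upper triangular with bounded entries. Its diagonal entries $a_i,a_i',a_i''$ satisfy, for $i_0\le j\le l\le n$,
\[
\prod_{i=j}^{l-1}|a_i|\le Ce^{-c(l-j)},\qquad
\prod_{i=j}^{l-1}|a_i'|=\frac{d_l}{d_j},\qquad
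\prod_{i=j}^{l-1}|a_i'a_i''|\ge ce^{c(l-j)} .
\]
By \eqref{speed}, $d_l/d_j\le Cn^\gamma$. Consequently $\prod_{i=j}^{l-1}|a_i''|^{-1}\le Cn^\gamma e^{-c(l-j)}$.

Now solve $Jv=b$ on the times $i_0,\ldots,n$, one coordinate at a time. Solve the third coordinate backward, from the value zero at time $n$. By the last bound, its norm is at most $Cn^\gamma|b|$. The equation for the second coordinate then has a right side of norm at most $Cn^\gamma|b|$. Solve it forward from zero. The solution operator is a matrix of size at most $n$ with entries $O(n^\gamma)$, so the second coordinate has norm at most $Cn^{1+2\gamma}|b|$. Finally, solve the first coordinate forward, which costs only a constant factor. By the remark before the proof of Proposition \ref{prop:hyp},
\[
K_n\le Cn^{1+2\gamma}=o(n^{3/2}).
\]
This proves (i).

Under the assumptions of (ii), Fubini's theorem shows that $K_n/n^{3/2}\to0$ almost surely under the prior. The quadratic terms of the Lorenz field are orthogonal to $x$, so solutions are global and A1 holds. Apply Corollary \ref{cor:poly} with $\alpha=3/2$ and $p=3$. It requires $N/n^{27.5}\to\infty$ when $q=3$, and $N/n^{32}\to\infty$ when $q=4$.
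\end{proof}

\end{document}
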